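# Perfect Generalization from Every Initial Imbalance Ratio for a Single-Neuron Target

Claude

*Autonomous unpublished manuscript*

## Abstract

Under small initialization, gradient flow on a two-layer network follows a limit trajectory that depends only on the "initial imbalance ratio" (Zhao, Bai and Zhang, 2024). The known description of its convergence point assumes that the trajectory is bounded and does not end at a saddle, and it leaves open whether the target is recovered. We remove both assumptions for a single-neuron target and Gaussian inputs. With both layers trained and a sample size polynomial in the input dimension, we prove that, with high probability, every ratio leads to zero generalization error. The result holds at every width for erf, arctan, $x/\sqrt{1+x^2}$ and $x/(1+x^2)$, and up to width two for tanh. We also improve the rate of approach to the limit trajectory from $\alpha^{1/2}$ to the optimal order $\alpha$ for odd activations, where $\alpha$ is the initialization scale.

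## 1 Introduction

A network with more neurons than its target can represent that target in many ways, but this does not imply that training finds one of them. The question is already difficult for a single-neuron target. Zhao et al. [1] proved that, as the initialization scale vanishes, gradient flow approaches a trajectory determined by one unit vector, the initial imbalance ratio. Their second theorem extends this to the convergence point, provided the limit trajectory is bounded and its endpoint is not a saddle. They name the unproved convergence assumption as a limitation, and they observe recovery of the target only in experiments.

Neither assumption is a formality. Limit trajectories fill a low-dimensional set, so saddle avoidance for almost every initialization does not apply to them. Moreover, the loss is not coercive: neurons can merge while their output weights diverge. For other targets this happens even with two erf neurons and one-dimensional Gaussian input [2].

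We prove both assumptions, together with exact recovery, for a class of activations described in Section 3.3. Our conclusions are as follows.

**Effect of Initialization Scale:** The distance to the limit trajectory is $O(\alpha\log(1/\alpha))$ for arbitrary data, and $O(\alpha)$ for odd activations (Theorem 1).

**Effect of Randomness:** For the population loss, no ratio leads to a saddle or to divergence. This follows from a global convergence theorem in one dimension that allows output weights of any sign and size (Theorem 2).

**Effect of Sample Size:** At width $m$ and input dimension $d$, a sample of size $K_0d^{4m+1}$ gives exact recovery for all ratios simultaneously. Convergence to the limit trajectory is then uniform over all time (Theorem 3, the main result).

## 2 Related works

Small-initialization limit trajectories were constructed by Li et al. [3] for a simple top eigenvalue and by Zhao et al. [1] for a multiple one. They have since been used for diagonal linear networks [4]. Zhang et al. [5] proved recovery for flows that start near a separated branch of the target set.

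Global results for single-neuron targets include the case of one student neuron [6, 7]. For overparameterized ReLU students, Xu and Du [8] treat the population loss with fixed output weights, and Chistikov et al. [9] train both layers on inputs correlated with the target. Tinaz et al. [10] train both layers of a two-neuron ReLU network on a linear target with $O(d)$ samples. The ReLU analyses use homogeneity, which our activations lack. Mean-field results for sigmoidal networks [11, 12] concern the infinite-width limit. We know of no earlier exact recovery theorem for a saturating activation that covers every finite width with both layers trained.

Several of our tools are classical. Describing merging neurons by divided differences, and counting zeros with sign-regular kernels, come from the theory of $\gamma$-polynomials [13, 14, 15]. Our use of curve selection follows the proof of the Bochnak–Łojasiewicz inequality [16], and Theorem 1 uses the Lyapunov–Perron method. The new steps are the exclusion of escape to infinity and the passage to finite samples at degenerate minima.

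## 3 Preliminaries

### 3.1 Notations

The network and the target are
$$f_\theta(x)=\sum_{k=1}^m a_k\sigma(w_k^\top x),\qquad f^*(x)=a_0\sigma(w_0^\top x),$$
where $x\in\mathbb R^d$, $\theta=(a_k,w_k)_{k=1}^m$, $a_0\ne0$ and $w_0\neq0$. The target set is $Q^*=\{\theta:f_\theta=f^*\}$. Let $\mathcal N_d$ be the standard Gaussian measure. The empirical and population losses are
$$\ell(\theta)=\frac1{2n}\sum_{i=1}^n(f_\theta(x_i)-y_i)^2,\qquad L(\theta)=\frac12\int(f_\theta-f^*)^2\,d\mathcal N_d .$$
We write $\phi(\theta,t)$ for the gradient flow of $\ell$. It exists for all $t\ge0$, because its length up to time $t$ is at most $\sqrt{t\,\ell(\theta)}$. The letters $K$ and $c$ denote positive constants that may change between occurrences.

### 3.2 Initial imbalance ratio and limit trajectory

Put
$$\gamma=\frac{\sigma'(0)}n\sum_iy_ix_i,\qquad \mu=\|\gamma\|,\qquad C_k(\theta)=\mu a_k+w_k^\top\gamma,\qquad T_\alpha=\frac1\mu\log\frac1\alpha .$$
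Suppose $\sigma(0)=0$ and $\gamma\ne0$. The eigenvalues of $A=-\nabla^2\ell(0)$ lie in $\{\mu,0,-\mu\}$. The projection of $\theta$ onto the top eigenspace has blocks $\frac{C_k(\theta)}{2\mu}(1,\gamma/\mu)$. With $\mathbf C=(C_1,\dots,C_m)$, the *initial imbalance ratio* is $\mathbf C/\|\mathbf C\|$, and the *limit trajectory* is
$$h(\theta_0,t)=\lim_{\alpha\to0}\phi(\alpha\theta_0,t+T_\alpha).$$
These are the objects of [1], up to normalization.

### 3.3 Activation functions

**Definition 1.** An activation $\sigma$ is *admissible* if:

1. It is odd, real analytic on $\mathbb R$ and nonnegative on $(0,\infty)$, and every coefficient of its Taylor series $\sum_{j\ge0}c_jx^{2j+1}$ is nonzero.
2. For some $\bar\sigma\ge0$ and all $j\ge0$, $\frac{d^j}{dx^j}(\sigma(x)-\bar\sigma)=O(x^{-1-j})$ as $x\to+\infty$. If $\bar\sigma>0$, then $\sigma\le\bar\sigma$.

**Definition 2.** An activation is *sign-regular of order $q$* if, for each $j\le q$, the determinant $\det[\sigma(u_iz_l)]_{i,l\le j}$ does not take both signs as $0<u_1<\dots<u_j$ and $0<z_1<\dots<z_j$ vary.

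**Proposition 1.** *The functions $\operatorname{erf}$, $\arctan$, $x/\sqrt{1+x^2}$ and $x/(1+x^2)$ are admissible and sign-regular of every order. The function $\tanh$ is admissible and sign-regular of order $3$.*

The proof is in Appendix A.6. The experiments of [1] use the last two of these functions.

## 4 Effect of initialization scale

For $d\ge2$, the rate proved in [1] is $O(\alpha^{1/2})$. The following improvement holds for any dataset.

**Theorem 1.** *Let $\sigma\in C^3$, $\sigma(0)=0$ and $\gamma\ne0$. For every $\theta_0$ and $T$,*
$$\sup_{-T_\alpha\le t\le T}\|\phi(\alpha\theta_0,t+T_\alpha)-h(\theta_0,t)\|=O(\alpha\log(1/\alpha)).$$
*If $\sigma$ is odd and $C^4$, the bound is $O(\alpha)$. In that case the error at each fixed $t$ has exact order $\alpha$ whenever $\theta_0$ has a nonzero component in $\ker A$.*

The proof is in Appendix A.1.

## 5 Effect of randomness of initialization

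For the population loss, $\gamma$ is parallel to $w_0$. Every limit trajectory therefore lies in the invariant subspace
$$\mathcal A=\{\theta:w_k\in\mathbb Rw_0\text{ for all }k\}\cong\mathbb R^{2m},$$
on which $L$ is the loss of a network with one-dimensional input. The next theorem thus covers all ratios.

**Theorem 2.** *Let $d=1$, and let $\sigma$ be admissible and sign-regular of order $m+1$. Every gradient flow trajectory of $L$ that starts with $L(\theta)<L(0)$ has finite length and converges to a point of $Q^*$.*

The proof is in Appendix A.3. At a critical point with $f_\theta\neq0$, the residual is orthogonal to the active neurons and their derivatives, and sign regularity forces it to vanish. This count does not control infinity, where input weights can tend to $0$ or $\infty$ and the network tends to a polynomial plus a step function. We show that these configurations repel the flow. At zero limiting loss, we first bound the growth of the parameters by $t^{o(1)}$. A gradient inequality that tolerates such growth then gives finite length.

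## 6 Effect of sample size

**Theorem 3.** *Let $\sigma$ be admissible and sign-regular of order $m+1$. There is $K_0=K_0(\sigma,m,a_0,\|w_0\|)$ with the following property. Let $n\ge K_0d^{4m+1}$, let the $x_i$ be independent with law $\mathcal N_d$, and let $y_i=f^*(x_i)$. With probability at least $1-3\exp(-\frac12n^{1/(4m+1)})$, we have $\gamma\neq0$, and there is a continuous map $\Theta:S^{m-1}\to Q^*$ such that, for all $\theta_0$ with $\mathbf C=\mathbf C(\theta_0)\ne0$:*

1. *The trajectory $h(\theta_0,\cdot)$ has finite length and converges to $\Theta(\mathbf C/\|\mathbf C\|)$.*
2. *For all sufficiently small $\alpha>0$, the flow $\phi(\alpha\theta_0,t)$ converges to a point of $Q^*$ as $t\to\infty$.*
3. *$\displaystyle\lim_{\alpha\to0}\ \sup_{t\ge-T_\alpha}\|\phi(\alpha\theta_0,t+T_\alpha)-h(\theta_0,t)\|=0$.*

The proof is in Appendix A.4. Part 1 establishes the hypotheses of Theorem 2 of [1] and identifies the limit. Part 3 implies that the limits $\alpha\to0$ and $t\to\infty$ commute. Since $\{\mathbf C=0\}$ is a null set, the probability of exact recovery from $N(0,\alpha^2I)$ tends to one as $\alpha\to0$.

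Ordinary concentration would give only a small generalization error, because the Hessian is degenerate on $Q^*$. To obtain zero error, we construct a direction along which the derivative of the network matches the residual up to a small *relative* error. This property survives replacing the Gaussian measure by the sample.

## 7 Extension to wider tanh networks

Theorem 3 covers all ratios for tanh when $m\le2$. At larger widths, the proof still covers an open set of ratios.

**Corollary 1.** *Let $\sigma=\tanh$ and let $m$ be arbitrary. With sample size and probability as in Theorem 3, parts 1–3 hold on an open subset of $S^{m-1}$. This subset contains every ratio whose nonzero entries take at most two absolute values.*

## 8 Conclusion

For sign-regular activations and enough Gaussian samples, the initial imbalance ratio selects a point of the target set, and every ratio gives perfect generalization. Boundedness and saddle avoidance need not be assumed.

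Theorems 2 and 3 concern networks without biases. The constant $K_0$ is not explicit, and our sample size is far above the thresholds observed in [1], which we do not prove. Recovery from every ratio remains open for tanh when $m\ge3$.

## A Proof of Theorems

### A.1 Proof of Theorem 1

Write $-\nabla\ell(\theta)=A\theta+\mathcal R(\theta)$. On the unit ball, $\|D\mathcal R(\theta)\|\le K\|\theta\|^j$ with $j=1$. For odd $\sigma\in C^4$, the loss is even in $\theta$ and we take $j=2$. Rescaling $\theta_0$ only shifts time, so assume $\|\theta_0\|\le\rho_0$, with $\rho_0$ small in terms of $K$ and $\mu$. Let $v$ be the projection of $\theta_0$ onto the top eigenspace.

Since $\|e^{At}\|\le e^{\mu t}$ for $t\ge0$, the map
$$h\mapsto e^{\mu t}v+\int_{-\infty}^te^{A(t-s)}\mathcal R(h(s))\,ds$$
is a contraction of the ball of radius $2\|v\|$ in the norm $\sup_{t\le0}e^{-\mu t}\|h(t)\|$. Its fixed point $h_v$ is a trajectory, depends continuously on $v$, and satisfies
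$$\|h_v(t)\|\le2\|v\|e^{\mu t}\quad(t\le0),\qquad\|h_v(0)-v\|\le K\|v\|^{j+1}.\tag{1}$$
The same estimate and a continuity argument give $\|\phi(\alpha\theta_0,t+T_\alpha)\|\le2\|\theta_0\|e^{\mu t}$ on $[-T_\alpha,0]$.

Let $\mathcal E(t)=\phi(\alpha\theta_0,t+T_\alpha)-h_v(t)$. Subtracting the two integral equations yields
$$\|\mathcal E(t)-\alpha e^{A(t+T_\alpha)}(\theta_0-v)\|\le K\alpha^j+K\rho_0^je^{\mu t}\int_{-T_\alpha}^te^{(j-1)\mu s}\|\mathcal E(s)\|\,ds .$$
The subtracted vector has norm at most $\alpha\|\theta_0\|$. For $j=2$, the integral term is at most $\frac12\sup\|\mathcal E\|$, so $\mathcal E=O(\alpha)$. For $j=1$, Gronwall's inequality applied to $\int_{-T_\alpha}^t\|\mathcal E\|$ gives $\mathcal E=O(\alpha(1+T_\alpha))$. Hence $h(\theta_0,\cdot)=h_v$. The bounds extend to $t\le T$ because the flow is locally Lipschitz.

For $j=2$, projection onto $\ker A$ gives $\|\mathcal E(t)\|\ge\alpha\|\theta_0^{\ker}\|-K\alpha^2-K\alpha e^{2\mu t}$, where $\theta_0^{\ker}$ is the component of $\theta_0$ in $\ker A$. This is of order $\alpha$ for sufficiently negative $t$. Finite-time flow maps are local diffeomorphisms, so the same holds at every fixed $t$. ∎

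### A.2 A gradient inequality near the target set

From now on $\sigma$ is admissible and $N=4m+1$. Constants may depend on $\sigma,m,a_0,\|w_0\|$, but not on $d$.

Call a probability measure $\nu$ on $\mathbb R^d$ *$\varepsilon$-regular* if
$$\sup_{\|\xi\|\le1/\varepsilon}\Big|\int e^{i\xi^\top x}d\nu-e^{-\|\xi\|^2/2}\Big|\le\varepsilon,\qquad\sup_{\|\xi\|=1}\int|\xi^\top x|^{2N}d\nu\le(\sqrt{2N}+2)^{2N}.$$
We write $\ell=\frac12\int(f_\theta-f^*)^2d\nu$ for the corresponding loss.

Fix $q$ and a family of functions $H$ on $\mathbb R^q$ that is equicontinuous on compact sets and satisfies $|H(y)|\le K(1+\|y\|^2)$. Then
$$\sup\Big|\int H(Px)\,d\nu-\int H\,d\mathcal N_q\Big|\to0\qquad(\varepsilon\to0).\tag{2}$$
The supremum is over $H$, over $d\ge q$, over $\varepsilon$-regular $\nu$, and over $q\times d$ matrices $P$ with orthonormal rows. Indeed, along any sequence with $\varepsilon\to0$, the laws of $Px$ converge weakly to $\mathcal N_q$ by Lévy's continuity theorem. The moment bound controls the tails, and Arzelà–Ascoli gives uniformity in $H$.

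**Lemma 1.** *There is $\kappa\in(0,1/2)$ such that:*

1. *For $d=1$, we have $\|\nabla L\|\ge L^{1-\kappa}$ whenever $L>0$ is small enough and $\|\theta\|\le L^{-\kappa}$.*
2. *For each $B$ there is $\varepsilon_B>0$ such that, if $\nu$ is $\varepsilon_B$-regular, $\|\theta\|\le B$ and $\ell(\theta)\le\varepsilon_B$, then $\|\nabla\ell\|\ge\ell^{1-\kappa}$. If moreover $\ell(\theta)=0$, then $\theta\in Q^*$.*

*Proof.* Put $q=\min(d,m+1)$. Choose $P$ whose row space contains $w_0,\dots,w_m$ and with $Pw_0=(\|w_0\|,0,\dots,0)$. Restricting the weights to this row space can only decrease the norm of the gradient. We may therefore work in $\mathbb R^q$, with the law of $Px$.

*Step 1: norms are comparable to moments.* Let $B\ge1$ bound all $\|w_k\|$, $0\le k\le m$. Consider functionals
$$D(\varphi)=b_0\varphi(w_0)+\sum_{k=1}^m\big(b_k\varphi(w_k)+v_k^\top\nabla\varphi(w_k)\big).$$
Put $g_D(x)=D(w\mapsto\sigma(w^\top x))$. Let $|D|$ be the Euclidean norm of the values of $D$ on the monomials of odd degree at most $N$.

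Replace $D$ by $\varphi\mapsto\frac12D(\varphi(w)-\varphi(-w))$. This preserves $g_D$ and $|D|$ and annihilates even monomials. List $\pm w_0$ once and the other $\pm w_k$ twice, as $\tilde w_0,\dots,\tilde w_N$. Newton's interpolation formula gives
$$g_D(x)=\sum_{j=0}^N\sigma[\tilde w_0^\top x,\dots,\tilde w_j^\top x]\;D\Big(\prod_{i<j}(w-\tilde w_i)^\top x\Big),$$
where brackets denote divided differences. All derivatives of $\sigma$ are bounded, so
$$|g_D(x)|\le K|D|(1+B\|x\|)^N.$$

For $B=1$, the same formula bounds the holomorphic extension of $g_D$ by $K|D|$ on a fixed small complex ball. Thus $\{g_D:|D|=1\}$ is a normal family. It has no zero limit, since its Taylor coefficients of odd degree at most $N$ are fixed nonzero multiples of the entries of $|D|$. Let $0\le\vartheta\le1$ be a continuous cutoff supported inside that ball and equal to $1$ near $0$. Compactness for $B=1$, followed by the scaling $w\mapsto w/B$, gives
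$$\int\vartheta(Bx)g_D(x)^2\,d\mathcal N_q\ge cB^{-2N-q}|D|^2.$$
For fixed $B$, the integrands with $|D|=1$ are equicontinuous, so (2) applies. We conclude that
$$\Gamma^{-1}|D|\le\|g_D\|_{L^2}\le\Gamma|D|.\tag{3}$$
Here $\Gamma=KB^{N+1}$ in case 1. In case 2, $\Gamma$ depends only on $B$ once $\varepsilon_B$ is small.

*Step 2: a direction that reproduces the moments.* Let $F(\theta)$ be the vector of odd moments, up to degree $N$, of $\sum_{k\ge1}a_k\delta_{w_k}-a_0\delta_{w_0}$. It is polynomial in $\theta$. We claim that there is $J\ge1$ such that, for all large $M$, the conditions $\|\theta\|\le M$ and $\|F(\theta)\|\le M^{-J}$ imply the existence of $v$ with
$$\|v\|\le1/M,\qquad\|DF(\theta)v-F(\theta)\|\le\|F(\theta)\|/M.\tag{4}$$

Let $Z_M$ be the set of $\theta$ with $\|\theta\|\le M$ for which no such $v$ exists. It is semialgebraic jointly in $(M,\theta)$, and $F\ne0$ on it. Suppose $\inf_{Z_M}\|F\|=0$. The curve selection lemma [17] provides an analytic arc $\theta(s)$ with $F(\theta(0))=0$ and $\theta(s)\in Z_M$ for $s>0$. Write $F(\theta(s))=s^pF_p+O(s^{p+1})$ with $F_p\ne0$. Then $v=s\theta'(s)/p$ satisfies (4) for small $s$, a contradiction.

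Hence $\min(1,\inf_{Z_M}\|F\|)$ is a positive semialgebraic function of $M$. Such a function exceeds $M^{-J}$ for some $J$ and all large $M$ [17]. This proves the claim.

*Step 3: conclusion.* Let $\mathcal L$ denote $L$ or $\ell$. If $\mathcal L=0$, then $F=0$ by (3), so $f_\theta=f^*$. Otherwise, choose $\kappa\le1/(3J)$ and the loss threshold so small that $\Gamma$ and $\|\theta\|$ are at most $\mathcal L^{-1/(8J)}$. For small $\mathcal L$, (3) gives $\|F\|\le\mathcal L^{1/3}$, and therefore
$$M:=\|F\|^{-1/J}\ge\mathcal L^{-1/(3J)}\ge\max(\|\theta\|,2\Gamma^2).$$
Take $v$ from (4). The function $\partial_vf_\theta-(f_\theta-f^*)$ has the form $g_D$, with moments $DFv-F$. By (3), its norm is at most $\frac12\|f_\theta-f^*\|$. Thus $\nabla\mathcal L^\top v\ge\mathcal L$, and $\|\nabla\mathcal L\|\ge M\mathcal L\ge\mathcal L^{1-\kappa}$. ∎

As in Łojasiewicz's argument, a trajectory along which $\|\nabla\mathcal L\|\ge\mathcal L^{1-\kappa}$ has remaining length at most $\mathcal L^\kappa/\kappa$, and its loss tends to zero.

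### A.3 Proof of Theorem 2

We establish four lemmas and then apply them to the trajectory. Write $u_k$ for $w_k$ and $z$ for the input. Inner products are in $L^2(\mathcal N_1)$. Put $f=f_\theta$, $r=f^*-f$, $\sigma_u(z)=\sigma(uz)$ and $G=\|\nabla L\|$. Then
$$\partial_{a_k}L=-\langle r,\sigma_{u_k}\rangle,\qquad\partial_{u_k}L=-a_k\langle r,\partial_u\sigma_{u_k}\rangle,\qquad\frac d{dt}\frac{\|a\|^2}2=\langle r,f\rangle.$$
Changing the sign of $(a_k,u_k)$ preserves $f$, $G$ and $\|\theta\|$. In the lemmas we therefore assume $u_k\ge0$ and $u_0>0$, and we set $s_k=u_k^2$.

The map $s\mapsto\psi_s=\sigma_{\sqrt s}/\sqrt s$ extends smoothly from $[0,\infty)$ into $L^2$. Its Taylor coefficients at $0$ are $e_j=c_jz^{2j+1}$. Put $\psi_\infty=\bar\sigma\operatorname{sign}=\lim_{u\to\infty}\sigma_u$.

A *Hermite space* is the span of finitely many blocks $\{\partial_s^i\psi_s:0\le i<p_s\}$ at distinct $s\ge0$, possibly together with $\psi_\infty$ when $\bar\sigma>0$. These functions are linearly independent on $(0,\infty)$. Indeed, in a vanishing combination, letting $z\downarrow0$ removes $\psi_\infty$. The rest is $D(\psi_\cdot)$ for a finitely supported distribution $D$. Its Taylor coefficients in $z$ are $c_jD(s^j)$, so $D=0$.

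**Lemma 2.** *If $E,E'$ are Hermite spaces with $\dim E\le\min(\dim E',m+1)$, then no nonzero element of $E$ is orthogonal to $E'$.*

*Proof.* Shrink $E'$ so that both spaces have dimension $q$, and denote their bases by $(g_i)$ and $(g_i')$. On $0<z_1<\dots<z_q$, the determinant $\det[g_i(z_l)]$ has one weak sign. This is because it is a limit of constant multiples of determinants from Definition 2, obtained by taking divided differences and, if needed, sending the largest $u$ to infinity. It is analytic and not identically zero, so it is nonzero almost everywhere. The same holds for $(g_i')$. All these functions are odd, so Andréief's identity gives
$$\det[\langle g_i,g_j'\rangle]=2^q\int_{0<z_1<\dots<z_q}\det[g_i(z_l)]\det[g_j'(z_l)]\,d\mathcal N_q\ne0.\qquad∎$$

Next consider a sequence $g=\sum_kb_k\sigma_{u_k}$ with a fixed number of terms and bounded norm. We suppress the sequence index. Pass to a subsequence on which each $u_k$, and each ratio of two divergent $u_k$, converges in $[0,\infty]$.

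A *finite cluster* $I$ is a maximal set of indices whose $s_k$ have a common finite limit $s_I$. A *far cluster* $I$ is a maximal set of divergent indices whose ratios tend to $1$; let $\lambda_I$ be one of its $u_k$. In the two cases define, respectively,
$$D_I(\varphi)=\sum_{k\in I}b_ku_k\varphi(s_k),\qquad D_I(\varphi)=\lambda_I^{-1/2}\sum_{k\in I}b_k\varphi(u_k/\lambda_I).$$

**Lemma 3.** *Along a subsequence, each $D_I$ converges to a distribution $\bar D_I$ supported at $s_I$ (at $1$ for a far cluster), in the sense that $D_I(\varphi)\to\bar D_I(\bar\varphi)$ whenever $\varphi\to\bar\varphi$ in $C^{|I|}$ near that point. Its order is $p_I-1$ with $0\le p_I\le|I|$, where $p_I=0$ means $\bar D_I=0$. Moreover,*
$$g\rightharpoonup\sum_{I\text{ finite}}\bar D_I(\psi_\cdot)+\beta\psi_\infty,$$
*with $\beta=0$ if there is no far cluster or $\bar\sigma=0$.*

*Proof.* By Newton's formula, $D_I(\varphi)=\sum_{i<|I|}d_{I,i}\,\varphi[y_0,\dots,y_i]$, where the $y_i$ are the nodes of $D_I$. Put $\chi=\sigma-\psi_\infty$. Then $g$ is a multiple of $\psi_\infty$ plus a sum $\sum d_{I,i}g_{I,i}$.

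For a finite cluster, $g_{I,i}\to\partial_s^i\psi_{s_I}/i!$ strongly. For a far cluster, $g_{I,i}(z)=\lambda_I^{1/2}\chi_{I,i}(\lambda_Iz)$, where $\chi_{I,i}$ is a divided difference of $v\mapsto\chi(v\,\cdot)$. By admissibility, $\chi_{I,i}\to x^i\chi^{(i)}(x)/i!$ in $L^2(\mathbb R,dx)$.

Dilations of an $L^2$ function tend weakly to zero. Hence the far $g_{I,i}$ tend weakly to zero, and the Gram matrix of all these functions has a block diagonal limit. One block comes from the finite clusters and, if $\bar\sigma>0$, from $\psi_\infty$. It is positive definite by the independence shown above.

Each other block corresponds to a class of far clusters with comparable $\lambda_I$. Up to a constant, it is the Gram matrix in $L^2(dx)$ of nonzero multiples of $\partial_v^i\chi(vx)$ at distinct $v>0$. If a distribution $D$ supported at these points satisfies $D(v\mapsto\chi(vx))=0$, expansion at $x=0^+$ gives $D(v^{2j+1})=0$ for all $j$, so $D=0$. These blocks are thus positive definite too.

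All coefficients are therefore bounded, and a subsequence on which they converge has the stated properties. ∎

We say that a function *vanishes to order $p$* if its first $p$ Taylor coefficients vanish. For a weakly convergent sequence $g$, define
$$R(u)=\langle g,\sigma_u\rangle,\qquad Y(s)=\langle g,\psi_s\rangle,\qquad S=Y+2sY'.$$
Then $R(u)=uY(u^2)$ and $R'(u)=S(u^2)$. The functions $Y$ and $S$ converge locally, with all derivatives, to limits $\bar Y$ and $\bar S$. We use two elementary facts.

- **(F1)** Suppose $\bar D$ has order $p-1$ at $y_0$ and $\bar D((y-y_0)^i\Phi)=0$ for all $i\ge i_0$. Then $\Phi$ vanishes to order $p-i_0$ at $y_0$. To see this, take $i=p-1,p-2,\dots,i_0$ in turn.
- **(F2)** Suppose $\bar S$ vanishes to order $p$ at $s$. If $s=0$, so does $\bar Y$. If $s>0$ and $\bar Y(s)=0$, then $\bar Y$ vanishes to order $p+1$.

**Lemma 4.** *For every $\eta>0$ there is $K$ such that $L\le1/K$ implies $L\le(\eta\|\theta\|+K)G$.*

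*Proof.* Otherwise there is a sequence with $0<L\to0$, $G=o(L)$ and $\|\theta\|G=O(L)$. Apply Lemma 3 to $g=r/\|r\|$, with $b_0=a_0/\|r\|$ and $b_k=-a_k/\|r\|$ for $k\ge1$. The gradient formulas give, for $k\ge1$,
$$(1+u_k)R(u_k)\to0,\qquad b_kR'(u_k)\to0,\qquad u_kb_kR'(u_k)=O(1).\tag{5}$$
We show that each cluster contributes $o(1)$ to the sum $\sum_{k=0}^mb_kR(u_k)=\|g\|^2=1$, which is a contradiction.

A finite cluster contributes $D_I(Y)$. Suppose first that $0\notin I$. By (5), $\bar D_I((s-s_I)^i\bar S)=0$ for all $i\ge0$, and $\bar Y(s_I)=0$ if $s_I>0$. By (F1) and (F2), $\bar Y$ vanishes to order $p_I$, so $\bar D_I(\bar Y)=0$.

If $0\in I$, the same identity holds for $i\ge1$, because the factor $s-s_I$ removes the target's term. This cluster also contains a network neuron, since otherwise $D_I(1)=b_0u_0$ would diverge. Thus $\bar Y(s_I)=0$, and again $\bar Y$ vanishes to order $p_I$.

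For a far cluster put $\lambda=\lambda_I$ and
$$\Phi(v)=\lambda^{1/2}(R(\lambda v)-R(\lambda))=\big\langle g,\lambda^{1/2}(\chi(\lambda v\,\cdot)-\chi(\lambda\,\cdot))\big\rangle.$$
All derivatives of $\Phi$ are bounded near $1$, so a subsequence converges smoothly to some $\bar\Phi$ with $\bar\Phi(1)=0$. The cluster contributes $D_I(\Phi)+\lambda^{1/2}R(\lambda)D_I(1)$, and the second term tends to zero by (5). For $i\ge1$, (5) also gives
$$D_I((v-1)^i\Phi')=\sum_{k\in I}(u_k/\lambda-1)^i\,\lambda b_kR'(u_k)\to0.$$
By (F1), $\bar\Phi'$ vanishes to order $p_I-1$. Hence $\bar\Phi$ vanishes to order $p_I$, and $\bar D_I(\bar\Phi)=0$. ∎

**Lemma 5.** *Let $0<L_\infty<L(0)$. There are $c,K>0$ such that $|L-L_\infty|\le c$ and $(1+\|\theta\|)G\le c$ imply*
$$\langle r,f\rangle+L-L_\infty+c(1+\|\theta\|)^{-2}\le KG.\tag{6}$$

*Proof.* It suffices to show that every sequence with $L\to L_\infty$ and $(1+\|\theta\|)G\to0$ has a subsequence satisfying (6) for some constants. Apply Lemma 3 to $f$. Let $\bar f$ be the weak limit and $\bar r=f^*-\bar f$. Define $R,Y,S$ from $r$, so that $|R(u_k)|\le G$ and $|a_kS(s_k)|\le G$.

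*Step 1: the limit is a polynomial plus a step.* Let $E_0$ be the Hermite space with blocks of length $p_I$ at the finite $s_I$. Include $\psi_\infty$ if a far cluster exists and $\bar\sigma>0$. Then $\bar f\in E_0$ and $\dim E_0\le m$.

By (F1) and (F2), $\bar Y$ vanishes to order $p_I$ at each finite $s_I$, and to order $p_I+1$ if $s_I>0$. A far neuron gives $\langle\bar r,\psi_\infty\rangle=0$. Thus $\bar r\perp E_0$.

Since $|\langle r,f\rangle|\le\|a\|G\to0$, we get $\|f\|^2\to\langle f^*,\bar f\rangle=\|\bar f\|^2$. The convergence is therefore strong, and $\frac12\|\bar r\|^2=L_\infty$. In particular, $\bar r\neq0$ and $\bar f\ne0$.

The residual $\bar r$ lies in the Hermite space $E_0+\mathbb R\psi_{s_0}$. By Lemma 2,
$$\bar r\text{ is orthogonal to no Hermite space of dimension }\dim E_0+1.\tag{7}$$
This excludes finite clusters with $s_I>0$. Let $I_0$ be the cluster at $0$ and put $p=p_{I_0}$, with $p=0$ if there is no such cluster. Then
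$$\bar f=f_0+\beta\psi_\infty,\qquad f_0=\sum_{j<p}M_je_j,\qquad M_j=\bar D_{I_0}(s^j).$$
If $p\ge1$, then $M_{p-1}\ne0$. At least one of $p$ and $\beta$ is nonzero.

*Step 2: if $p\ge1$, then*
$$\langle r,f_0\rangle\le KG-c\|a\|^{-2}.\tag{8}$$
Let $Y_j=\langle r,e_j\rangle$, with limit $\bar Y_j$. We first show that $M_{p-1}\bar Y_p>0$. By (7), $\bar Y_p\ne0$ and $\bar Y$ has no positive zero. Since $a_0u_0\bar Y(s_0)=\|\bar r\|^2$, the sign of $\bar Y_p$ is that of $a_0$.

Let $\Omega(s)$ be the coefficient of $e_{p-1}$ in the orthogonal projection of $\psi_s$ onto $E_0$, so that $M_{p-1}=a_0u_0\Omega(s_0)$. Suppose $\Omega(s)=0$ for some $s>0$. Then the projection error is a nonzero element of the Hermite space obtained from $E_0$ by replacing $e_{p-1}$ with $\psi_s$. It is orthogonal to $E_0$, contrary to Lemma 2. Since $\Omega(s)=s^{p-1}+O(s^p)$ near $0$, we conclude that $\Omega>0$. This proves $M_{p-1}\bar Y_p>0$.

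Let $H$ be the Hermite interpolation polynomial of $S$ at the nodes $s_k$, $k\in I_0$, and at $0$ repeated $p+1$ times. For $j\le p$, its coefficient of $s^j$ is $(2j+1)Y_j$. It converges to a Taylor polynomial of $\bar S$ with a zero of exact order $p$ at $0$. By Hurwitz's theorem,
$$H=\pi V,\qquad\pi(s)=\prod_{i=1}^p(s-\zeta_i),\qquad\zeta_i\to0,$$
where the $\zeta_i$ are complex and $V$ is a convergent real polynomial with $V(0)\to(2p+1)\bar Y_p$. In particular, $|a_k\pi(s_k)|\le KG$ for $k\in I_0$.

Put $\pi_i=\pi/(s-\zeta_i)$. Since $\pi_i\to s^{p-1}$, we have $D_{I_0}(\pi_i)\to M_{p-1}\ne0$. So some $k=k(i)\in I_0$ satisfies $|a_ku_k\pi_i(s_k)|\ge c$. It follows that
$$|\zeta_i-s_{k(i)}|\le KG,\qquad s_{k(i)}\ge c\|a\|^{-2}.$$
Let $\delta=\sum_is_{k(i)}$, which tends to zero. Comparing coefficients in $H=\pi V$ gives
$$(2p-1)Y_{p-1}=-V(0)\delta+O(\delta^2+G),\qquad Y_j=O(\delta^2+G)\quad(j<p-1).$$
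Therefore $\langle r,f_0\rangle=\sum_{j<p}M_jY_j\le KG-c\delta$, which proves (8).

*Step 3: if $\beta\ne0$ and $u$ is the input weight of a far neuron, then*
$$\tfrac12\|f^*-f_0-\beta\sigma_u\|^2\le L_\infty-c/u.\tag{9}$$
Put $b=\beta\bar\sigma$ and $Z=|z|$. Let $\omega=1-\sigma/\bar\sigma$, which takes values in $[0,1]$ on $(0,\infty)$. Then
$$\|f^*-f_0-\beta\sigma_u\|^2-\|\bar r\|^2=\mathbb E\big[2b(f^*-f_0)(Z)\,\omega(uZ)-b^2\omega(uZ)(2-\omega(uZ))\big].$$
The second term is at most $-b^2W$, where $W=\mathbb E\,\omega(uZ)\ge\frac cu\int_0^u\omega$.

For $\eta\in(0,1)$, the part of the first term with $Z\le\eta$ is at most $K\eta W$, because $f^*-f_0$ vanishes at $0$. The part with $Z>\eta$ is $O(1/u)$, because $\omega(x)=O(1/x)$. It is also at most $\frac Ku\int_{\eta u}^\infty\omega$. Hence it is $o(W)$, whether or not $\omega$ is integrable. Taking $\eta$ small proves (9).

*Step 4: conclusion.* For every $\tilde f$, convexity of the squared norm gives
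$$\langle r,f\rangle+L\le\tfrac12\|f^*-\tilde f\|^2+\langle r,\tilde f\rangle.$$
Take $\tilde f=f_0+\beta\sigma_u$ if $\beta\ne0$, and $\tilde f=f_0=\bar f$ otherwise. Since $|\langle r,\sigma_u\rangle|\le G$, the bounds (8) and (9) imply (6). ∎

**Proof of Theorem 2.** Let $L_\infty=\lim_{t\to\infty}L(\theta(t))$ and $\Delta=L-L_\infty$. Put
$$\Lambda(T)=1+\|\theta(0)\|+\int_0^TG\,dt.$$
Then $1+\|\theta\|\le\Lambda$, $\dot\Lambda=G$ and $\dot\Delta=-G^2$.

Suppose $L_\infty>0$. For all large $t$,
$$\frac d{dt}\frac{\|a\|^2}2+\Delta+c\Lambda^{-2}\le KG+K\Lambda^2G^2.$$
When $(1+\|\theta\|)G\le c$, this follows from Lemma 5. Otherwise it follows from $|\langle r,f\rangle|\le\Lambda G$ and $\Lambda G>c$. Integrating from a large time $t_1$ gives
$$\int_{t_1}^T\Delta\,dt+\frac{c(T-t_1)}{\Lambda(T)^2}\le\frac{\|a(t_1)\|^2}2+K\Lambda(T)+K\Delta(t_1)\Lambda(T)^2.$$
Hence $\Lambda(T)\ge cT^{1/4}$ for large $T$. Since $\Delta(t_1)$ can be made arbitrarily small, we also get
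$$\int_0^T\Delta\,dt=o(\Lambda(T)^2).\tag{10}$$
If instead $L_\infty=0$ and $\Lambda$ is unbounded, Lemma 4 gives $\Delta\le(\eta\Lambda+K)\dot\Lambda$ for large $t$ and every $\eta>0$. So (10) holds in this case too.

Since $\Delta$ decreases, (10) implies $T\Delta(T)=o(\Lambda(T)^2)$. By Cauchy–Schwarz,
$$\Lambda(2T)-\Lambda(T)\le\sqrt{T\Delta(T)}=o(\Lambda(T)).$$
Thus $\Lambda(T)=T^{o(1)}$, which rules out $L_\infty>0$.

If $L_\infty=0$ and $\Lambda$ is unbounded, we obtain $L(\theta(T))\le T^{-1+o(1)}$. Then $\|\theta\|\le L^{-\kappa}$ for all large times, and Lemma 1 shows that the length is finite, a contradiction. So $\Lambda$ is bounded and $L_\infty=0$. The trajectory converges to a zero of $L$, which lies in $Q^*$. ∎

### A.4 Proof of Theorem 3

We prove the conclusions for every $\varepsilon$-regular $\nu$, with $\varepsilon$ small and independent of $d$, and then check that the sample is regular.

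By the moment bound, the derivatives of $\ell$ and $L$ up to order four are bounded on each ball $\|\theta\|\le B$, uniformly in $d$ and $\nu$. The loss and its second directional derivatives are integrals of functions of at most $2m+1$ linear forms in $x$. Thus (2) gives, uniformly in $d$ and $\nu$,
$$\eta_B:=\sup_{\|\theta\|\le B}\big(|\ell-L|+\|\nabla^2\ell-\nabla^2L\|\big)\to0\qquad(\varepsilon\to0).$$
Both gradients vanish at $0$, so $\|\nabla\ell-\nabla L\|\le\eta_B\|\theta\|$ on this ball.

*Step 1: limit trajectories pass near a fixed compact set.* The population value of $\mu$ is $\mu_*=c_0|a_0|\,\mathbb E[z\sigma(\|w_0\|z)]>0$. For small $\varepsilon$ we have $\mu\in[\mu_*/2,2\mu_*]$, so the constants in A.1 are uniform. By (1) and Taylor's formula, we can fix $\rho\le\min(\rho_0,1/2)$ such that
$$\ell(h_v(0))\le\ell(0)-\mu_*\rho^2/8$$
for every top eigenvector $v$ of norm $\rho$.

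Let $\Pi$ be the orthogonal projection onto $\mathcal A^\perp$. We have $\Pi\nabla L=0$ on $\mathcal A$ and $\Pi\nabla^2L(0)\Pi=0$. Since $L$ is even, it follows that $\|\Pi\nabla L(\theta)\|\le K\|\theta\|^2\|\Pi\theta\|$ on the unit ball. For $t\le0$,
$$\|\Pi h_v(t)\|\le\int_{-\infty}^t\big(K\|h_v\|^2\|\Pi h_v\|+\eta_1\|h_v\|\big)\,ds.$$
By (1) and Gronwall's inequality, $\|\Pi h_v(0)\|\le K\eta_1$. For small $\varepsilon$, the point $h_v(0)$ is therefore within $K\eta_1$ of
$$\mathcal K=\{\theta\in\mathcal A:\|\theta\|\le1,\ L(\theta)\le L(0)-\mu_*\rho^2/16\}.$$
As a subset of $\mathcal A\cong\mathbb R^{2m}$, this compact set does not depend on $d$.

*Step 2: a neighborhood of $\mathcal K$ is trapped.* Take $\bar\theta\in\mathcal K$. By Theorem 2, its population trajectory stays in a ball of some radius $B-3$, and its loss tends to zero. Choose $\varepsilon_B'\le\varepsilon_B$ with $(\varepsilon_B')^\kappa<\kappa$, and call
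$$\{\|\theta\|<B-1,\ \ell(\theta)<\varepsilon'_B\}$$
a *trap*. Suppose $\nu$ is $\varepsilon_B$-regular. By Lemma 1, an $\ell$-trajectory that enters the trap stays in the ball of radius $B$ and converges to a point of $Q^*$. At every later time, its remaining length is at most $\ell^\kappa/\kappa$.

Fix a time at which the population trajectory has $L<\varepsilon_B'/2$. Gronwall's inequality up to that time gives $\delta(\bar\theta)\in(0,\varepsilon_B]$, independent of $d$, with the following property. If $\varepsilon\le\delta(\bar\theta)$, every $\ell$-trajectory starting within $\delta(\bar\theta)$ of $\bar\theta$ enters the trap.

Cover $\mathcal K$ by finitely many balls of radius $\delta(\bar\theta)/2$. Let $\mathcal U$ be the open set of points whose trajectories enter one of the corresponding traps. By Step 1, for small $\varepsilon$, every $h_v(0)$ with $\|v\|=\rho$ lies in $\mathcal U$.

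*Step 3: the three conclusions.* On $\mathcal U$, the map $\theta\mapsto\phi(\theta,\cdot)$ is continuous in the supremum norm on $[0,\infty)$. Indeed, we have continuous dependence up to any finite time, and the bound $\ell^\kappa/\kappa$ controls the motion afterwards.

The top eigenvectors of norm $\rho$ correspond homeomorphically to the ratios. Define $\Theta$ by $v\mapsto\lim_{t\to\infty}h_v(t)$, which is continuous. Every $h(\theta_0,\cdot)$ with $\mathbf C\ne0$ is a time shift of the $h_v$ with the same ratio, and (1) bounds its length for negative times. This proves part 1. Parts 2 and 3 follow from Theorem 1, the openness of $\mathcal U$ and the continuity just shown.

*Step 4: Gaussian samples are regular.* We use standard inequalities from [18]. By symmetrization and contraction, the real and imaginary parts of the error in the empirical characteristic function each have expected supremum at most $4\varepsilon^{-1}\sqrt{d/n}$ over $\|\xi\|\le1/\varepsilon$. For $n\ge256d/\varepsilon^4$, the bounded differences inequality gives the first regularity condition, with failure probability at most $2e^{-n\varepsilon^2/32}$.

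Let $X$ be the $n\times d$ data matrix. Chevet's inequality gives
$$\mathbb E\sup_{\|\xi\|=1}\|X\xi\|_{2N}\le\sqrt{2N}\,n^{1/(2N)}+\sqrt d.$$
This supremum is a $1$-Lipschitz function of $X$. For $n\ge d^N$, Gaussian concentration gives the second condition, with failure probability at most $\exp(-\frac12n^{1/N})$. Taking $K_0$ large completes the proof. ∎

### A.5 Proof of Corollary 1

Let $\mathcal S$ be the set of parameters whose nonzero neurons take at most two values up to sign. It is a finite union of subspaces. By symmetry, each is invariant under both flows and under projection onto $\mathcal A$. For the stated ratios, $h_v$ lies in $\mathcal S$.

Sign regularity enters the proof of Theorem 2 only through Lemma 5. For $\theta\in\mathcal S$, merge equal neurons and discard zero neurons before applying Lemma 3. Then $\dim E_0\le2$, so Lemma 2 is needed only up to dimension $3$, which Proposition 1 provides. Theorem 2 therefore holds on $\mathcal S$.

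Repeat A.4 with $\mathcal K\cap\mathcal S$ in place of $\mathcal K$. The set $\{v:h_v(0)\in\mathcal U\}$ is open and contains the stated ratios, and Step 3 applies to all of it. ∎

### A.6 Proof of Proposition 1

Admissibility follows from the standard expansions of the five functions.

Sign regularity of a kernel is preserved by monotone changes of variable and by positive factors depending on one variable. By Andréief's identity, it is also preserved by composition of kernels. The kernels $e^{-st}$ and $\mathbf 1_{v\le u}$ are sign-regular of every order [15]. For $p>0$,
$$(1+u^2z^2)^{-p}=\frac{u^{-2p}}{\Gamma(p)}\int_0^\infty\lambda^{p-1}e^{-\lambda/u^2}e^{-\lambda z^2}\,d\lambda,$$
which settles $x/\sqrt{1+x^2}$ and $x/(1+x^2)$. The identity $\sigma(uz)=z\int_0^\infty\mathbf 1_{v\le u}\,\sigma'(vz)\,dv$ then settles erf and arctan.

For tanh, put $k(s)=\tanh(e^s)$ and $\tau_q=\det[k^{(i+j)}]_{0\le i,j<q}$. We use the Wronskian criterion [15]: if the Wronskians of $(g_1,\dots,g_i)$, $i\le q$, have no zeros on an interval, then $\det[g_i(s_l)]\ne0$ at distinct points. Apply it first to the functions $k^{(i)}(\cdot+t)$ and then to the functions $k(s_l+\cdot)$. This shows that it suffices for $\tau_1,\tau_2,\tau_3$ to have no zeros.

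Let $y=2e^s$ and $b=y\coth y>1$, and let primes denote $d/ds$. We have $\tau_1=k>0$ and
$$\varphi:=-(\log k)''=\frac y{\sinh y}(b-1)>0,\qquad\tau_2=-k^2\varphi.$$
Sylvester's identity gives $\tau_1\tau_3=\tau_2^2\big((\log\varphi)''-2\varphi\big)$. It remains to show that $(\log\varphi)''<0$.

Put $\delta=y^2/(b-1)-b$. Direct differentiation gives
$$b'=(b-1)\delta>0,\qquad(\log\varphi)'=1-b+\delta,\qquad\delta'=2b(1-\delta)+\delta(3-\delta).$$
Near $y=0$ we have $\delta=2-\frac2{15}y^2+O(y^4)$, so $\delta'<0$ there. At a first zero of $\delta'$ we would have $0<\delta<2$, and the last identity would force $\delta>1$. Then $\delta''=2b'(1-\delta)<0$, which is impossible when $\delta'$ reaches zero from below. Hence $\delta'<0$ everywhere, and $(\log\varphi)''=\delta'-b'<0$. ∎
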